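# FROST: The Exact Accuracy–Decoding Tradeoff of Rotation-Based Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In rotation-based Distributed Mean Estimation (DME), the server computes one inverse transform for each distinct rotation that its $n$ clients use. Existing schemes either share one rotation and lose accuracy, or use $n$ rotations and decode slowly. We determine the tradeoff between these extremes. With $r$ incoherent rotations, the optimal Normalized Mean Squared Error (NMSE) is asymptotically $V_r/n$, where $V_r$ is the value of a quantization problem for a single Gaussian. The lower bound allows arbitrary clients, including biased and correlated ones. For fixed $r$, an exactly unbiased algorithm approaches it with $O(d\log d)$ encoding time and $O(nd+d\log d)$ decoding time.

## 1 Introduction

A round of federated learning ends with a server averaging the model updates of many clients. The updates are large, so they are compressed, and the server recovers only an estimate of their mean. DME is the abstraction of this step: $n$ clients hold vectors in $\mathbb R^d$ and send about $b$ bits per coordinate each. A DME scheme is judged by its error and by its encoding and decoding times.

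Suresh et al. [1] apply a common Randomized Hadamard Transform (RHT) and then round stochastically. Their server sums the messages and inverts the transform once, which takes $O(nd+d\log d)$ time and gives $O(\log d/n)$ NMSE. Kashin's representation [2, 3, 4] improves the error to $O(1/n)$, at the cost of slower encoding.

DRIVE [5] and EDEN [6] are considerably more accurate. They round to the nearest Lloyd–Max level and remove the bias by giving each client an independent rotation. The server must then compute $n$ inverse transforms.

QUIC-FL [7] returns to a single rotation and uses a numerical solver to design an unbiased quantizer for Gaussian coordinates. It decodes quickly, but at small budgets it is much less accurate than EDEN. For $b=1$, its NMSE is about $1.52/n$ even with an extra $1/8$ bit per coordinate for outliers, against $0.57/n$ for EDEN [8]. Later works strengthen the guarantees for fast transforms [8, 9, 10] and solve the one-bit unbiased quantization problem [11]. To our knowledge, it has remained open whether fast decoding must cost this much accuracy, and what a server can gain from a few more inverse transforms.

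In this work, we answer both questions and present **F**ew **RO**tations, **S**harp **T**radeoff (FROST). We consider servers that look up each symbol in a table, add the results, and invert $r$ rotations. Our results, summarized in Table 1, are as follows.

- **The optimum.** For $r$ incoherent rotations, such as independent RHTs or uniform rotations, the optimal value of $n\cdot\mathrm{NMSE}$ is $V_r$. This holds for every bit budget and extends to vector quantizers on blocks. FROST attains it in the limit.
- **One rotation.** The limiting value of QUIC-FL's optimization problem is $V_1$. Thus no scalar protocol with one rotation improves on it, even with biased, correlated or computationally unbounded clients.
- **Arbitrary rotations.** For scalar quantization, $\Theta(1/\varepsilon)$ inverse transforms are necessary and sufficient to come within $\varepsilon$ of EDEN's constant. This needs no assumption on the rotations.

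| Algorithm | Encoding | Decoding | $n\cdot$NMSE | Value at $b=1$ |
|---|---|---|---|---|
| QUIC-FL [7], vanishing outlier fraction | $O(d\log d)$ | $O(nd+d\log d)$ | $V_1$ | 1.61 |
| EDEN [6] | $O(d\log d)$ | $O(nd\log d)$ | $V_\infty$ | 0.57 |
| **FROST (new)** | $O(d\log d)$ | $O(nd+rd\log d)$ | $V_r=V_\infty+\Theta(1/r)$ | 0.96, 0.77, 0.67 for $r=2,4,8$ |
| **Lower bound (new)** | any | $r$ incoherent rotations | $V_r$ | same |

*Table 1: Limiting errors of scalar schemes. In the first two rows, errors are for uniform rotations and times are for the RHT. FROST's hidden constants depend on $b$, $r$ and the permitted slack in error and bandwidth.*

FROST rests on two tools. The first is a quantization problem that allows bias but charges for it at a rate set by $r$. The second is an iteration in which $r$ rotated copies of a quantizer cancel each other's biases. The same iteration produces the dual certificate for the lower bound.

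## 2 Preliminaries

**Notation.** Inner products and norms are *normalized by the dimension*: $\langle u,v\rangle$ is the average of the coordinate products, and $\|u\|^2=\langle u,u\rangle$. We write $\operatorname{avg}$ for a uniform average. Vectors are cut into consecutive blocks of $w$ coordinates, and $u[j]$ is block $j$. Maps on $\mathbb R^w$ act on longer vectors block by block. QUIC-FL and EDEN have $w=1$.

Throughout, $Z\sim\mathcal N(0,I_w)$, and a rotation is any orthogonal matrix. A function $f$ is *pseudo-Lipschitz* if $|f(u)-f(u')|\le K(1+\|u\|+\|u'\|)\|u-u'\|$ for some $K$. Running times count real arithmetic operations.

**Problems and Metrics.** Client $c$ holds a nonzero $x_c\in\mathbb R^d$, and the server outputs $\widehat x$. The error is
$$\mathrm{NMSE}=\frac{\mathbb E\|\widehat x-\operatorname{avg}_c x_c\|^2}{\operatorname{avg}_c\|x_c\|^2}.$$

**Codebooks.** Fix $w\ge1$ and $k\ge2$, and let $b=(\log_2k)/w$. A *codebook* is a list of $k$ points of $\mathbb R^w$. We fix a family $\mathcal R$ of allowed codebooks. It must be closed under translations, nonzero scalings and orthogonal maps, and contain a codebook with two distinct points. The main example is the family of all codebooks. Another is an integer grid with adjustable scale and zero point.

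For a random vector $\Lambda\in\mathbb R^w$, let
$$D(\Lambda)=\inf_{R\in\mathcal R}\mathbb E\operatorname{dist}(\Lambda,R)^2,\qquad D_0=D(Z),\qquad V_\infty=\frac{D_0}{1-D_0}.$$
By the triangle inequality, $\sqrt D$ is 1-Lipschitz in the $L^2$ distance, and hence in the Wasserstein distance $W_2$. When $w=1$ and all codebooks are allowed, $D_0$ is the Lloyd–Max distortion and $V_\infty$ is EDEN's constant.

**Protocols.** An *$(r,\delta)$-protocol* uses a *pool* of rotations $T_1,\dots,T_r$. Client $c$ sends $\|x_c\|$, a header of $\lfloor\delta d\rfloor$ bits, and one of $k$ symbols per block. The norm and header specify an index $s_c$ and a codebook from $\mathcal R$ for each block. The symbols select entries of these codebooks, which form a vector $v_c$. The server outputs
$$\widehat x=\frac1n\sum_{s=1}^rT_s^\top\sum_{c:\,s_c=s}v_c. \tag{1}$$
A message may be any measurable function of the client's entire vector. The header can carry scales, adaptive codebooks or exact outliers.

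A pool is *incoherent* if for all $s\ne s'$ we have $T_sT_{s'}^\top=O_{ss'}\otimes I_w$, where the entries of $O_{ss'}$ are at most $\ln d/\sqrt d$ in absolute value. For $w=1$, a fixed number of independent RHTs or uniform rotations is incoherent with probability $1-o(1)$. For $r=1$ the condition is empty.

**Randomness.** The inputs are independent of the protocol's randomness. In the lower bounds, the pool, the encoders and the interpretation of the headers may be random and arbitrarily correlated, and the last two may differ between clients. FROST needs only global randomness for the pool and private randomness at the clients.

## 3 The FROST Algorithm

Section 3.1 states our goals, and Sections 3.2 and 3.3 introduce the two tools. Section 3.4 gives the algorithm and its guarantee, and Section 3.5 gives the lower bounds. All proofs are in the appendices.

### 3.1 Design goals

When $n\gg r$, many clients share each rotation, and any bias that remains after the pool is fixed may fail to average out. We therefore want each client's estimate to be unbiased *given the pool*.

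For $r=1$, this forces unbiasedness in every rotated coordinate, which is QUIC-FL's constraint. For $r\ge2$, a client can choose its rotation at random. It then suffices that the $r$ possible biases sum to zero. Our goal is to use this freedom optimally.

### 3.2 Quantization with a price on bias

A *quantizer* consists of a random codebook $R\in\mathcal R$, independent of $Z$, and a randomized rule that selects $\widehat Z\in R$ given $Z$ and $R$. It is *finite* if $R$ is uniform on a finite list, as in QUIC-FL's tables. Its moments are
$$A=\mathbb E\|\widehat Z\|^2<\infty,\qquad B=\mathbb E\big\|\mathbb E[\widehat Z\mid Z]\big\|^2,\qquad m=\mathbb E\langle Z,\widehat Z\rangle.$$
Its mean squared error is $\mathrm{err}=A-2m+1$, and its mean squared bias is $\mathrm{bias}=B-2m+1$. For $r\ge2$, define
$$V_r=\inf\left\{\frac{(r-1)A}{rm^2-B}-1\ :\ rm^2>B\right\}, \tag{2}$$
where the infimum is over quantizers. If we scale the output so that $m=1$, the objective becomes
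$$\frac{\mathrm{err}+\mathrm{bias}/(r-1)}{1-\mathrm{bias}/(r-1)}.$$
For $r=1$ the price of bias is infinite. Accordingly, we set
$$J(\beta)=\inf\{\mathrm{err}+\beta\cdot\mathrm{bias}\},\qquad V_1=\sup_{\beta>0}J(\beta).$$

Appendix A shows that these values are finite and that $V_1$ is the limiting value of QUIC-FL's problem. It also shows that if $r(1-D_0)>1$, then
$$V_\infty\le V_r\le V_\infty\left(1+\frac1{r(1-D_0)-1}\right). \tag{3}$$

### 3.3 Mutual error feedback

Suppose that a quantizer has mean output $Y(u)=u+\eta(u)$ on input $u$. Given a unit vector $x$, we feed copy $s$ of the quantizer a vector $u_s$ that compensates for the biases of the other copies:
$$u_s=T_s\Big(x-\frac1{r-1}\sum_{s'\ne s}T_{s'}^\top\eta(u_{s'})\Big). \tag{4}$$
Each bias is subtracted $r-1$ times with weight $1/(r-1)$. A solution of (4) therefore satisfies $\operatorname{avg}_sT_s^\top Y(u_s)=x$. Quantizing one random $u_s$ then gives an unbiased estimate of $x$.

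Informally, this explains (2). Take a quantizer with $m=1$ and rescale it for inputs of variance $\sigma^2$. After a change of basis, the other copies' biases resemble independent Gaussian noise, so $\sigma^2=1+\sigma^2\,\mathrm{bias}/(r-1)$. The error of the estimate is $\sigma^2A-1$, which is the objective in (2). Appendix B makes this rigorous and shows that, for the optimal quantizer, iterating (4) drives its residual to zero.

### 3.4 Putting it all together

Assume that $d/w$ is a power of two. FROST uses the pool $T_s=(HS_s\otimes I_w)T_0$. Here $H$ is the orthogonal Hadamard matrix, and the $S_s$ are independent random diagonal sign matrices. The common factor $T_0$ consists of $\lceil201\,d\ln d\rceil$ steps of Kac's walk, each of which rotates a random pair of coordinates by a uniform angle.

The precomputed parameters are a scale $\sigma\ge1$, an iteration count $\tau$, a sampling fraction $\alpha$, and a finite quantizer with mean map $\widetilde Y$. None depends on $n$ or $d$. For $r=1$ we use $\sigma=1$ and $\tau=0$.

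> **Algorithm 1: FROST**
>
> **Client $c$:**
> 1. Set $x\leftarrow x_c/\|x_c\|$.
> 2. For all $s$, set $u_s\leftarrow T_sx+\sqrt{\sigma^2-1}\,G'_s$, with independent standard Gaussian vectors $G'_s$.
> 3. Repeat $\tau$ times: update all $u_s$ simultaneously by (4), using $\widetilde Y(u)-u$ for $\eta(u)$.
> 4. Set $e\leftarrow x-\operatorname{avg}_sT_s^\top\widetilde Y(u_s)$.
> 5. Draw $s$ uniformly, draw a codebook from the quantizer's list, and quantize the blocks of $u_s$.
> 6. Form an unbiased estimate $\widehat e$ of $T_se$ from $\lceil\alpha d\rceil$ sampled coordinates (Appendix C).
> 7. Send $\|x_c\|$, the symbols, and a header containing $s$, the codebook's index and $\widehat e$.
>
> **Server:**
>
> 8. For each $c$, look up the symbols, add $\widehat e$, and multiply by $\|x_c\|$ to obtain $v_c$.
> 9. Output (1).

**Clients.** Lines 2–3 remove almost all of the bias using a constant number of fast transforms. Line 6 removes the rest, so unbiasedness is exact for every dimension and pool.

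**Server.** The server keeps $r$ accumulators and does $O(d)$ work per client.

**Theorem 3.1.** *For every $r\ge1$ and $\varepsilon,\delta>0$, there are parameters and a $d_0$ such that, for $d\ge d_0$, FROST is an $(r,\delta)$-protocol that is unbiased given its pool. For all $n$ and all inputs,*
$$\mathrm{NMSE}\le\frac{V_r+\varepsilon}{n}.$$
*Encoding takes $O(d\log d)$ time and decoding takes $O(nd+rd\log d)$ time, with constants independent of $n$ and $d$.*

### 3.5 Optimality

**Theorem 3.2.** *For every $r\ge1$ and $\varepsilon>0$, there are $\delta>0$, $n_0$ and $d_0$ such that the following holds for $n\ge n_0$ and $d\ge d_0$. Every $(r,\delta)$-protocol whose pool is incoherent with probability at least $1-\delta$ has unit-norm inputs on which*
$$\mathrm{NMSE}\ge\frac{V_r-\varepsilon}{n}.$$

No relation between $n$ and $d$ is required. The two theorems identify $V_r$ as the minimax value of $n\cdot\mathrm{NMSE}$ when $n,d\to\infty$ and then $\delta\to0$.

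Specially designed pools cannot improve the order of convergence in (3).

**Theorem 3.3.** *Let $w=1$ and allow all codebooks. There is a $c_k>0$, depending only on $k$, with the following property. For every $r\ge1$, there are $\delta>0$, $n_0$ and $d_0$ such that, for $n\ge n_0$ and $d\ge d_0$, every $(r,\delta)$-protocol has unit-norm inputs on which*
$$\mathrm{NMSE}\ge\frac{V_\infty+c_k/r}{n}.$$

Both lower bounds concern servers of the form (1). They do not cover joint nonlinear decoding, or clients that split their symbols among several rotations. The exact constant for coherent pools with $r\ge2$ remains open.

## 4 Evaluation

Our evaluation is analytical. We compute the limiting errors and make no claim about performance at a particular finite dimension.

**One bit.** Problem (2) can be solved explicitly in this case. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\sqrt{\Phi(1-\Phi)}$.

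**Theorem 4.1.** *Let $w=1$ and $k=2$. Then $V_1=(\int_{\mathbb R}I)^2-1$. For $z_0>0$, put*
$$p=1-\Phi(z_0),\qquad a=\frac{p}{2I(z_0)\,(\phi(z_0)-z_0p)}.$$
*For every $r\ge2$, some $z_0$ satisfies*
$$\frac1r=1-2p-\frac1{4a}\int_{-z_0}^{z_0}\frac{\phi^2}{I^3}, \tag{5}$$
*and for any such $z_0$,*
$$V_r=(r-1)\left(a\int_{-z_0}^{z_0}I-\frac12\ln\frac{1-p}{p}\right)-1.$$

Numerical evaluation gives the following values.

| $r$ | 1 | 2 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|
| $z_0$ | – | 1.12 | 0.61 | 0.34 | – |
| $V_r$ | 1.61 | 0.96 | 0.77 | 0.67 | 0.57 |

A second inverse transform thus closes more than half of the gap between one rotation and $n$ rotations.

**More bits.** For $b=2$ we have $V_\infty\approx0.133$, and (3) gives $V_4\le0.186$ and $V_8\le0.156$. QUIC-FL's constant is about $0.223$, with its extra outlier bits [8]. The gain is concentrated at small budgets, since at $b=4$ QUIC-FL is already close to EDEN.

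**Longer blocks.** If all codebooks are allowed, Shannon's source coding theorem gives $D_0\to4^{-b}$ as $w\to\infty$. By (3), large constants $w$ and $r$ bring FROST's $n\cdot\mathrm{NMSE}$ arbitrarily close to $1/(4^b-1)$, with QUIC-FL's asymptotic running times.

## 5 Related Works

**Unbiased quantization.** The distribution-aware problem with shared randomness was posed in [7]. Without shared randomness, it is the dual quantization problem of Pagès and Wilbertz [12]. The closest exact result is that of Jiang, Gao and Cai [11], who solve the pointwise unbiased one-bit scalar problem. The value $(\int I)^2-1$ is theirs, and our proof of Theorem 4.1 modifies their threshold code and dual witness. Correlated quantization [13] reduces the error when the clients' vectors are close. Theorem 3.2 shows that it cannot improve the worst-case constant in our model.

**Redundant representations.** Writing $x$ in a union of bases to obtain better coefficients is the idea of Kashin's representation [2, 14]. Compression schemes based on it transmit all the coefficients [3, 4]. FROST transmits those of one random basis, so the redundancy does not increase the number of symbols. Equation (4) also resembles error feedback [15], but it acts across rotations within one round and needs no client state.

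**Message passing.** Iterating (4) is an instance of orthogonal, or vector, approximate message passing [16, 17]. We analyze it with the universality theorem of Dudeja, Sen and Lu [18]. Proving convergence through the correlation of successive iterates follows [19, 20]. We also use the mixing time of Kac's walk [21], Talagrand's transportation inequality [22], and Maurey's sampling argument [23].

## A Analysis of the Quantization Problem

### A.1 Elementary bounds

Choose a coordinate $i\le w$ uniformly and a threshold $\Theta$ with the logistic density $\varrho$. Output $w(\mathbf 1\{Z_i>\Theta\}-\mathbf 1\{0>\Theta\})/\varrho(\Theta)$ in coordinate $i$, and zero elsewhere. Given $i$ and $\Theta$, the two possible outputs lie in a codebook of $\mathcal R$. This quantizer is exactly unbiased, and $A<\infty$ because $1/\varrho$ grows only exponentially. Hence every $V_r$ is finite.

Scaling a quantizer optimally gives it error $1-m^2/A$, so $\sup m^2/A=1-D_0$. Also, $m^2\le B\le A$. The objective in (2) therefore lies between $A/m^2-1$ and $(r-1)/(rm^2/A-1)-1$, where the upper bound applies when $rm^2>A$. Taking infima gives (3).

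### A.2 The optimal quantizer

Fix $\beta>0$ and let $\theta=1+1/\beta$. The *profile* of a random codebook $R$ is $\psi(\omega)=\mathbb E\operatorname{dist}(\omega,R)^2$. The function $\sqrt\psi$ is 1-Lipschitz, and
$$f(\omega)=\|\omega\|^2-\psi(\omega)=\mathbb E\max_{v\in R}\big(2\langle v,\omega\rangle-\|v\|^2\big)$$
is convex. Both properties pass to pointwise limits of profiles.

For a profile or such a limit, define
$$\omega(z)=\arg\max_\omega\big[\psi(\omega)-\theta\|\omega-z\|^2\big],\qquad y(z)=\frac{(1+\beta)z-\omega(z)}\beta .$$
Let $\mathcal J(\psi)$ be the expected value of this maximum at $z=Z$.

Completing the square shows that $\omega(z)$ is the proximal point of $\beta f/2$ at $(1+\beta)z$. In particular, $2y(z)\in\partial f(\omega(z))$. A proximal map is a 1-Lipschitz gradient of a convex function. Thus $\omega$ is $(1+\beta)$-Lipschitz, and $y$ has a symmetric Jacobian with $0\preceq\nabla y\preceq\theta I$ almost everywhere.

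Comparing $\omega(0)$ with $0$ gives $\|\omega(0)\|\le\sqrt{\psi(0)}/(\sqrt\theta-1)$. Pointwise convergence of profiles is locally uniform. It therefore implies pointwise convergence of $\omega$ and $y$, with uniform linear growth, and convergence of $\mathcal J$.

**The best rule for a given codebook distribution.** For any rule on input $z$, expanding the squares gives
$$\mathbb E\|\widehat Z-z\|^2+\beta\|\mathbb E\widehat Z-z\|^2=\mathbb E\|\widehat Z-\omega(z)\|^2-\theta\|\omega(z)-z\|^2+\beta\|\mathbb E\widehat Z-y(z)\|^2 .$$
Hence $\mathrm{err}+\beta\cdot\mathrm{bias}\ge\mathcal J(\psi)$.

For a finite list, $2y(z)\in\partial f(\omega(z))$ says that rounding $\omega(z)$ to a nearest point of $R$, with suitable random tie-breaking, has mean $y(z)$. This *canonical rule* attains equality. Its mean map is piecewise affine with finitely many pieces, and the rule can be evaluated in constant time. Its second moment is
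$$\mathbb E[\|\widehat Z\|^2\mid Z=z]=2\langle\omega(z),y(z)\rangle-f(\omega(z)). \tag{6}$$

**Lemma A.1.** *There are finite lists, each invariant under signed coordinate permutations, whose profiles converge pointwise to a $\psi$ with $\mathcal J(\psi)=J(\beta)$. This limit satisfies*
$$D(\omega(Z))\ge\mathbb E\,\psi(\omega(Z)). \tag{7}$$

*Proof.* By the law of large numbers and equicontinuity, every profile is a pointwise limit of profiles of finite lists. So $J(\beta)$ is the infimum of $\mathcal J$ over finite lists, and $\mathcal J\ge J(\beta)$ on all profiles and their limits.

The functional $\mathcal J$ is convex and invariant under signed permutations, so we may symmetrize a minimizing sequence $\psi_i$. Since $\mathbb E\psi_i(Z)\le\mathcal J(\psi_i)$, the values $\psi_i(0)$ are bounded. By Arzelà–Ascoli, a subsequence converges to a minimizer $\psi$.

Fix $R\in\mathcal R$. Let $\psi_\epsilon=(1-\epsilon)\psi+\epsilon\operatorname{dist}(\cdot,R)^2$, with maximizer $\omega_\epsilon$. Then
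$$\mathcal J(\psi)\le\mathcal J(\psi_\epsilon)\le\mathcal J(\psi)+\epsilon\,\mathbb E\big[\operatorname{dist}(\omega_\epsilon(Z),R)^2-\psi(\omega_\epsilon(Z))\big].$$
The last expectation is thus nonnegative. Letting $\epsilon\to0$ and taking the infimum over $R$ gives (7). ∎

**Lemma A.2.** *Let $r\ge2$ and $\beta=(1+V_r)/(r-1)$. There are $\sigma\ge1$ and a Lipschitz map $Y:\mathbb R^w\to\mathbb R^w$, commuting with signed permutations, with the following properties. Write $U=\sigma Z$, $\eta(u)=Y(u)-u$ and $\Lambda(u)=\beta((r-1)u-\eta(u))$.*

*(a) $\nabla Y$ is symmetric, $0\preceq\nabla Y\preceq rI$, $\mathbb E\nabla\eta(U)=0$, and $\mathbb E\|\eta(U)\|^2=(r-1)(\sigma^2-1)$.*

*(b) $D(\Lambda(U))\ge\mathbb E\|\Lambda(U)\|^2-(1+V_r)$.*

*(c) There are finite quantizers whose mean maps $Y_i$ are odd, $r$-Lipschitz and converge pointwise to $Y$. Their second-moment maps $E_i$ are uniformly pseudo-Lipschitz, and $\mathbb EE_i(U)\to1+V_r$.*

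*Proof.* Multiplying a quantizer's output by $a$ makes its value of $\mathrm{err}+\beta\cdot\mathrm{bias}$ equal to
$$a^2(A+\beta B)-2a(1+\beta)m+(1+\beta). \tag{8}$$
By (2), every quantizer has $A+\beta B\ge\beta rm^2$. Along a minimizing sequence for (2),
$$\frac{A+\beta B}{m^2}-\beta r=\Big(r-\frac B{m^2}\Big)\Big(\frac A{rm^2-B}-\beta\Big)\longrightarrow0.$$
Minimizing (8) over $a$ and over quantizers therefore gives $J(\beta)=(1+\beta)(1-\theta/r)$.

Now take the lists of Lemma A.1 with their canonical rules. By (6) and dominated convergence, their moments converge. From here on, $A,B,m$ denote the limits. For these values, (8) is at least $J(\beta)$ for all $a$, with equality at $a=1$. Hence $A+\beta B=(1+\beta)m$ and $J(\beta)=(1+\beta)(1-m)$. It follows that
$$m=\theta/r,\qquad A=\beta(rm^2-B).$$
As $A\ge B\ge m^2>0$, we can define
$$\sigma^2=\frac{(r-1)m^2}{rm^2-B}\ge1,\qquad\kappa=\frac\sigma m,\qquad Y(u)=\kappa\,y(u/\sigma).$$
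Note that $\kappa\theta/\sigma=r$ and $\kappa^2A=(r-1)\beta=1+V_r$.

(a) The bounds on $\nabla Y$ follow from those on $\nabla y$. By symmetry, $\mathbb E\nabla Y(U)$ is a multiple of $I$. Gaussian integration by parts identifies the multiple as $\mathbb E\langle U,Y(U)\rangle/\sigma^2=1$. Finally, $\mathbb E\|\eta(U)\|^2=\kappa^2B-\sigma^2=(r-1)(\sigma^2-1)$.

(b) We have $\Lambda(U)=\kappa\,\omega(Z)$ and $\mathbb E\langle\omega(Z),y(Z)\rangle=(1+\beta)m-\beta B=A$. Passing to the limit in (6) gives $\mathbb Ef(\omega(Z))=A$. So (7) reads $D(\omega(Z))\ge\mathbb E\|\omega(Z)\|^2-A$. Multiply by $\kappa^2$.

(c) Apply the canonical rules to $u/\sigma$ and multiply their outputs by $\kappa$. The pseudo-Lipschitz bound follows from (6), because $\omega_i$, $y_i$ and $\sqrt{\psi_i}$ are uniformly Lipschitz and uniformly bounded at $0$. ∎

### A.3 $V_1$ is the limit of QUIC-FL's problem

Let $w=1$ and allow all codebooks. Let $\chi(t)$ be the infimum of $\mathbb E[(\widehat Z-Z)^2;\,|Z|\le t]$ over finite quantizers that are unbiased on $[-t,t]$. This is the problem of [7] with outlier threshold $t$ and no limit on the table size. We claim that $\chi(t)\to V_1$ as $t\to\infty$.

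For $\beta\ge1$, take a canonical finite quantizer with $\mathrm{err}+\beta\cdot\mathrm{bias}\le V_1+1/\beta$. Its mean map $y$ is 2-Lipschitz, so $y(z)\to z$ uniformly on $[-t,t]$ as $\beta\to\infty$. Fix a small dyadic $\epsilon>0$. With probability $\epsilon$, replace the output by the stochastic rounding of $y(z)+(z-y(z))/\epsilon$ to $\pm2t$. This is possible for large $\beta$, and the result is unbiased on $[-t,t]$. Its error there is at most $V_1+1/\beta+9\epsilon t^2$. Hence $\chi(t)\le V_1$.

Conversely, take a near-optimal quantizer for $\chi(t)$ and use nearest-point rounding outside $[-t,t]$. Its profile is at most its conditional squared error on $[-1,1]$, so $\psi(0)$ stays bounded as $t$ grows. The tails add at most $(1+\beta)\mathbb E[\psi(Z);\,|Z|>t]$ to $\mathrm{err}+\beta\cdot\mathrm{bias}$, and this tends to zero. Thus $J(\beta)\le\liminf_t\chi(t)$ for every $\beta$, which proves the claim.

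## B Analysis of Mutual Error Feedback

Let $r\ge2$, and take $\sigma,Y,\eta,\Lambda,U$ from Lemma A.2. The map $Fx=(T_1x,\dots,T_rx)$ is an isometry for the normalized norms. Its adjoint is $F^*u=\operatorname{avg}_sT_s^\top u_s$, and $P=FF^*$ is an orthogonal projection.

Put $M=(rP-I)/(r-1)$, which has operator norm 1. For independent standard Gaussian vectors $X\in\mathbb R^d$ and $G'\in\mathbb R^{rd}$, iterating (4) gives
$$u^0=FX+\sqrt{\sigma^2-1}\,G',\qquad u^{t+1}=FX-M\eta(u^t).$$
Each $u^t$ is an odd Lipschitz function of $(X,G')$, with a constant independent of $d$ and the pool. Since $F^*M=F^*$ and $(I-P)M=-(I-P)/(r-1)$, we have the identities
$$X-F^*Y(u^t)=F^*(u^{t+1}-u^t), \tag{9}$$
$$(I-P)\Lambda(u^t)=-(1+V_r)(I-P)(u^{t+1}-u^t). \tag{10}$$
The first is used for the algorithm and the second for the lower bound.

**Lemma B.1.** *There are numbers $\epsilon_t\to0$ such that, for each fixed $t$ and along every sequence of incoherent pools with $d\to\infty$:*

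*(i) $\mathbb E\|u^{t+1}-u^t\|^2\to\epsilon_t$;*

*(ii) $\operatorname{avg}_jW_2(u^t[j],U)^2\to0$, where $j$ ranges over all $rd/w$ blocks;*

*(iii) $\mathbb E\langle\Lambda(u^t),FX\rangle\to1+V_r$.*

We use the following special case of [18, Theorem 2].

**Theorem B.2 (Dudeja, Sen and Lu).** *Let $\Psi$ be a sequence of deterministic symmetric $N\times N$ matrices of bounded operator norm. Suppose that, for a constant $\Omega>0$ and every $\gamma>0$, all entries of $\Psi$ and $\Psi^2-\Omega I$ are $O(N^{-1/2+\gamma})$. Let $S$ be a diagonal matrix of independent uniform signs. Let $\mathsf G$ be an independent standard Gaussian matrix with $N$ rows and a fixed number of columns. For finitely many fixed Lipschitz functions $f_p$, applied row by row, set*
$$v^p=S\Psi S\,f_p(v^1,\dots,v^{p-1};\mathsf G).$$
*Let $\mathsf g$ be distributed as a row of $\mathsf G$. Let $(W^p)$ be centered, jointly Gaussian and independent of $\mathsf g$, with $\operatorname{Cov}(W^p,W^{p'})=\Omega\,\mathbb E[f_pf_{p'}]$, where the functions are evaluated at $(W;\mathsf g)$. Suppose that $\mathbb E[W^{p'}f_p]=0$ for $p'<p$. Then the row average of any pseudo-Lipschitz function of $(v;\mathsf G)$ converges in probability to its expectation at $(W;\mathsf g)$.*

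*Proof of Lemma B.1.*

**Reduction.** Incoherence gives $M=\Psi\otimes I_w$, where $\Psi$ has size $N=rd/w$ and entries at most $\ln d/\sqrt d$ in absolute value. Moreover, $\Psi^2=(I+(r-2)\Psi)/(r-1)$. So $\Psi$ satisfies the hypotheses with $\Omega=1/(r-1)$.

Write $X=\sqrt r\,F^*G$ for a standard Gaussian $G\in\mathbb R^{rd}$. Then $FX=(G+(r-1)MG)/\sqrt r$. View vectors as $N\times w$ arrays and take $\mathsf G=(G,G')$. Each of the products $MG,M\eta(u^0),M\eta(u^1),\dots$ consists of $w$ steps of the form in Theorem B.2, apart from the signs $S$.

Because $\eta$ is odd, the iteration with $S\Psi S$ and $\mathsf G$ equals $S$ times the iteration with $\Psi$ and $S\mathsf G$. The signs can therefore be dropped for test functions that are invariant under negating a whole row. All our test functions have this property. The Lipschitz bound on $u^t$ gives uniform integrability, so expectations also converge.

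**The limiting variables.** Let $Z_0$ and $U^t$ be the limiting rows of $FX$ and $u^t$, and let $\Xi^t$ be that of $M\eta(u^t)$. Then $Z_0\sim\mathcal N(0,I)$, $U^0\sim\mathcal N(0,\sigma^2I)$, and $U^{t+1}=Z_0-\Xi^t$.

Suppose that $U^t\sim\mathcal N(0,\sigma^2I)$. Since $\mathbb E\nabla\eta(U)=0$, integration by parts shows that $\eta(U^t)$ is uncorrelated with every variable that is jointly Gaussian with $U^t$. This verifies the last hypothesis of Theorem B.2. It also shows that $\Xi^t$ is uncorrelated with the limiting row of $MG$, and hence independent of $Z_0$.

By Lemma A.2(a) and symmetry, $\operatorname{Cov}(\Xi^t)=(\sigma^2-1)I$. Thus $U^{t+1}\sim\mathcal N(0,\sigma^2I)$, which completes the induction. We also have $\operatorname{Cov}(U^t,Z_0)=I$. Therefore $\mathbb E\langle\Lambda(U^t),Z_0\rangle=\beta(r-1)=1+V_r$, which is (iii).

**Convergence.** Let $h_q\ge0$ be the squared $L^2$ norm of the degree-$q$ Hermite component of $z\mapsto\eta(\sigma z)$. By symmetry and induction, $\operatorname{Cov}(U^t,U^{t+1})=\sigma^2\rho_tI$, where
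$$\rho_0=\sigma^{-2},\qquad\rho_{t+1}=\Gamma(\rho_t),\qquad\Gamma(\rho)=\frac1{\sigma^2}\Big(1+\frac1{r-1}\sum_qh_q\rho^q\Big).$$
The function $\Gamma$ is nondecreasing and convex on $[0,1]$, with $\Gamma(0)>0$ and $\Gamma(1)=1$. Since $(\nabla Y)^2\preceq r\nabla Y$ and $\mathbb E\nabla Y(U)=I$,
$$\Gamma'(1)=\frac{\mathbb E\operatorname{tr}\big[(\nabla Y(U)-I)^2\big]}{w(r-1)}\le\frac{r-2+1}{r-1}=1.$$
Hence $\Gamma(\rho)\ge\rho$, and $\rho_t$ increases to a fixed point. A fixed point below 1 would force $\Gamma(\rho)=\rho$ on an interval. This is impossible for a power series with $\Gamma(0)>0$. So $\rho_t\to1$, and (i) holds with $\epsilon_t=2\sigma^2(1-\rho_t)$.

**Laws of individual blocks.** Run the iteration a second time, with the same matrix and independent Gaussians, to obtain $\tilde u^t$. Apply Theorem B.2 to both runs together. All the nonlinearities are centered, so by induction the limiting variables of the two runs are independent.

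For an even, bounded Lipschitz function $\varphi$, we get $\operatorname{avg}_j\mathbb E\varphi(u^t[j])\to\mathbb E\varphi(U)$ and
$$\operatorname{avg}_j\big(\mathbb E\varphi(u^t[j])\big)^2=\mathbb E\operatorname{avg}_j\varphi(u^t[j])\varphi(\tilde u^t[j])\to(\mathbb E\varphi(U))^2.$$
Thus $\operatorname{avg}_j(\mathbb E\varphi(u^t[j])-\mathbb E\varphi(U))^2\to0$. For odd $\varphi$, both expectations vanish. So, for a uniformly random $j$, the law of $u^t[j]$ converges weakly to that of $U$, in probability.

Project both variables onto a ball of radius $K$, on which $W_2$ is bounded and metrizes weak convergence. The average squared cost of projecting is $\operatorname{avg}_j\mathbb E(\|u^t[j]\|-K)_+^2$, which tends to $\mathbb E(\|U\|-K)_+^2$. Letting $K\to\infty$ proves (ii). ∎

## C FROST's NMSE Proof

We prove Theorem 3.1.

**The sparse correction.** Let $e'=T_se$ and $L=\max\{1,\lceil\sum_i|e'_i|\rceil\}$, so that $L\le d\|e\|+1$. Draw $\lceil\alpha d\rceil$ independent samples. Each equals $\operatorname{sign}(e'_i)$ times the $i$th standard basis vector with probability $|e'_i|/L$, and is zero with the remaining probability. Let $\widehat e$ be $L$ times their average. Then
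$$\mathbb E\widehat e=e',\qquad\mathbb E\|\widehat e-e'\|^2\le\frac{(\|e\|+1/d)^2}\alpha.$$

The map $\widetilde Y$ is bounded, so $\|e\|=O(1)$ and $L$ takes $O(\log d)$ bits. Sorting the samples and Elias-coding the gaps takes $O(\alpha\log(2/\alpha)\,d+\log d)$ bits. We fix $\alpha$ so that the header fits in $\delta d$ bits for large $d$. Sampling takes $O(d\log d)$ time and parsing takes $O(d)$ time. Each $T_s$ can be applied in $O(d\log d)$ time, so the claimed running times follow.

**Unbiasedness and variance.** Condition on the pool and on $G'$. After inverse rotation, the quantized vector has mean $x-e$ and the correction has mean $e$. Their sum has mean $x$. The correction's error is centered given $s$, the codebook and the symbols, so the two variances add.

Let $\widetilde E$ be the quantizer's second-moment map, and let $\widehat u$ be the client's final iterate. Since $\|x-e\|^2\ge1-2\|e\|$, the conditional squared error is at most
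$$\operatorname{avg}_j\widetilde E(\widehat u[j])-1+2\|e\|+\frac{(\|e\|+1/d)^2}\alpha. \tag{11}$$
Given the pool, different clients have independent centered errors. It therefore suffices to bound the expectation of (11) by $V_r+\varepsilon$ for every unit vector $x$.

**Reduction to Gaussian input.** Expression (11) is bounded independently of $d$. It depends on $x$ and $T_0$ only through $T_0x$. Pillai and Smith [21, Theorem 1] prove that, for any $C>200$, Kac's walk after $Cd\ln d$ steps is within $o(1)$ total variation of the uniform law on the sphere, uniformly in the starting point. So we may replace $T_0$ by $I$ and $x$ by $\widetilde X=X/\|X\|$. Note that $\mathbb E\|\widetilde X-X\|^2\to0$.

For $s\ne s'$, each entry of $HS_sS_{s'}H^\top$ is an average of $d/w$ independent signs. By Hoeffding's inequality and a union bound, the pool is incoherent with probability $1-o(1)$. We may thus assume that it is.

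**The case $r\ge2$.** Use the $i$th quantizer of Lemma A.2(c). The client's iterates $\widehat u^t$ and the iterates of Appendix B satisfy $\|\widehat u^0-u^0\|=\|\widetilde X-X\|$ and
$$\|\widehat u^{t+1}-u^{t+1}\|\le\|\widetilde X-X\|+(r+1)\|\widehat u^t-u^t\|+\|(Y_i-Y)(u^t)\|.$$
By Lemma B.1(ii), the mean square of the last term tends to $\mathbb E\|(Y_i-Y)(U)\|^2$ as $d\to\infty$. This in turn tends to zero as $i\to\infty$.

Fix $\tau$, and let first $d\to\infty$ and then $i\to\infty$. By induction, $\widehat u^\tau-u^\tau\to0$ in $L^2$. Lemmas A.2(c) and B.1(ii) then give $\mathbb E\operatorname{avg}_jE_i(\widehat u^\tau[j])\to1+V_r$. By (9) and Lemma B.1(i), $\limsup\mathbb E\|e\|^2\le\epsilon_\tau$. The upper limit of the expectation of (11) is therefore at most
$$V_r+2\sqrt{\epsilon_\tau}+\epsilon_\tau/\alpha.$$
Choose $\tau$, then $i$, and then $d_0$ sufficiently large.

**The case $r=1$.** Use a canonical finite quantizer with $\mathrm{err}+\beta\cdot\mathrm{bias}\le V_1+1/\beta$. The blocks of $T_1X$ are standard Gaussian, and $|m-1|\le\sqrt{\mathrm{bias}}$. The upper limit of the expectation of (11) is thus at most $\mathrm{err}+4\sqrt{\mathrm{bias}}+\mathrm{bias}/\alpha$. This is below $V_1+\varepsilon$ for large $\beta$. ∎

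## D The Matching Lower Bound

Fix a pool. An *$L$-certificate* is an $L$-Lipschitz function $\lambda=\lambda(X,G')\in\mathbb R^d$ with $\mathbb E\|\lambda\|^2\le L^2$. Its value is
$$\operatorname{val}(\lambda)=D_*-\mathbb E\|\lambda-X\|^2,\qquad\text{where }D_*=\min_s\operatorname{avg}_jD\big((T_s\lambda)[j]\big).$$

We use one input distribution for all protocols. With probability $\gamma=n^{-1/2}$, all clients receive the same uniformly random unit vector. Otherwise, they receive independent uniformly random unit vectors.

**Lemma D.1.** *For all $L,\varepsilon>0$, there are $\delta>0$, $n_0$ and $d_0$ such that the following holds for $n\ge n_0$ and $d\ge d_0$. If a pool has an $L$-certificate $\lambda$, then every deterministic $(r,\delta)$-protocol with that pool has $n\cdot\mathrm{NMSE}\ge\operatorname{val}(\lambda)-\varepsilon$ on average over this distribution.*

*Proof.* Let $\widehat x_c=T_{s_c}^\top v_c$ be client $c$'s decoded vector on input $\widetilde X=X/\|X\|$. Put $e_c=\widehat x_c-\mathbb E\widehat x_c-\widetilde X$ and $\bar e=\operatorname{avg}_ce_c$. These vectors are centered. Dropping the squared mean error in each branch of the input distribution gives
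$$n\cdot\mathrm{NMSE}\ge(1-\gamma)\operatorname{avg}_c\mathbb E\|e_c\|^2+\gamma n\,\mathbb E\|\bar e\|^2. \tag{12}$$

Fix $c$ and a header value $a$ that has probability $p_a>0$. On this event, $\widehat x_c-\mathbb E\widehat x_c$ lies in a fixed set $\mathcal K_a=T_s^\top\prod_jR_j$. Here $R_j\in\mathcal R$, because $\mathcal R$ is closed under translations. Under the *unconditional* Gaussian law, $\mathbb E\operatorname{dist}(\lambda,\mathcal K_a)^2\ge D_*$.

Talagrand's inequality [22] states that the squared Euclidean $W_2$ distance of a law from the standard Gaussian is at most twice its relative entropy. Conditioning on the header gives relative entropy $\ln(1/p_a)$. As $\operatorname{dist}(\lambda,\mathcal K_a)$ is $L$-Lipschitz,
$$\mathbb E\big[\|\widehat x_c-\mathbb E\widehat x_c-\lambda\|^2\,\big|\,a\big]^{1/2}\ge\sqrt{D_*}-L\sqrt{2\ln(1/p_a)/d}.$$
The header has entropy at most $\delta d$, and $D_*\le L^2$. Averaging over $a$ and using Jensen's inequality yields
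$$\mathbb E\|\widehat x_c-\mathbb E\widehat x_c-\lambda\|^2\ge D':=D_*-2L^2\sqrt{2\delta}.$$

The vector on the left is $e_c-(\lambda-\widetilde X)$. With $\Delta=\mathbb E\|\lambda-\widetilde X\|^2$, expanding the square and averaging over $c$ gives
$$\operatorname{avg}_c\mathbb E\|e_c\|^2\ge D'-\Delta-2\sqrt{\Delta\,\mathbb E\|\bar e\|^2}.$$
Substitute this into (12) and minimize over $\mathbb E\|\bar e\|^2$ to obtain
$$n\cdot\mathrm{NMSE}\ge(1-\gamma)(D'-\Delta)-\Delta/\sqrt n.$$
Finally, $\Delta\le(L+1)^2$, and $\Delta-\mathbb E\|\lambda-X\|^2\to0$ uniformly as $d\to\infty$. ∎

**Proof of Theorem 3.2.** It suffices to find an $L$ such that, for large $d$, every incoherent pool has an $L$-certificate of value at least $V_r-\varepsilon/3$. Indeed, we can then condition on all of the protocol's randomness and apply Lemma D.1 with $\varepsilon/3$. The average of $n\cdot\mathrm{NMSE}$ is at least $(1-\delta)(V_r-2\varepsilon/3)$. For small $\delta$, some input satisfies the claimed bound.

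For $r=1$, take $\omega$ from Lemma A.1 and set $\lambda=T_1^\top\omega(T_1X)$. By (7) and $\theta\ge1$,
$$\operatorname{val}(\lambda)=D(\omega(Z))-\mathbb E\|\omega(Z)-Z\|^2\ge J(\beta).$$
This tends to $V_1$ as $\beta\to\infty$.

For $r\ge2$, set $\lambda=F^*\Lambda(u^t)$. For fixed $t$, this is an $L$-certificate with $L$ independent of $d$ and the pool. Below, $o(1)$ refers to letting $d\to\infty$ and then $t\to\infty$. It is uniform over incoherent pools, because Lemma B.1 holds along every sequence of them.

By (10) and Lemma B.1(i), $\mathbb E\|F\lambda-\Lambda(u^t)\|^2=o(1)$. Together with Lemma B.1(ii), this gives $\operatorname{avg}_jW_2((T_s\lambda)[j],\Lambda(U))^2=o(1)$ for each $s$. Hence, by Lemma A.2(b),
$$D_*\ge\mathbb E\|\Lambda(U)\|^2-(1+V_r)-o(1).$$
Also, $\|\lambda\|\le\|\Lambda(u^t)\|$ and $\langle\lambda,X\rangle=\langle\Lambda(u^t),FX\rangle$. So Lemma B.1(ii) and (iii) give
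$$\mathbb E\|\lambda-X\|^2\le\mathbb E\|\Lambda(U)\|^2-2(1+V_r)+1+o(1).$$
Subtracting, $\operatorname{val}(\lambda)\ge V_r-o(1)$. ∎

## E Arbitrary Pools

We prove Theorem 3.3. By Lemma D.1, it suffices to give every pool a certificate of value at least $V_\infty+2c_k/r$, with $L$ depending only on $k$ and $r$. Constants $K$ in this appendix depend only on $k$ and may change between occurrences.

The optimal $k$-point codebook $R^*$ for $Z$ is unique [24] and has $k$ distinct points. Let $Q_R$ denote nearest-point rounding to $R$. By uniqueness, $Z-Q_{R^*}(Z)$ is an odd function of $Z$, and it is not linear. So there are an odd $q\ge3$ and a unit-variance Hermite polynomial $h$ of degree $q$, with a suitable sign, such that
$$a:=\mathbb E[(Z-Q_{R^*}(Z))\,h(Z)]>0.$$

**A perturbation common to all rotations.** Let $\xi_s=T_s^\top h(T_sX)$. Summing over the entries $\rho$ of $T_sT_{s'}^\top$, we have $\mathbb E\langle\xi_s,\xi_{s'}\rangle=d^{-1}\sum\rho^{q+1}$. This is nonnegative, and it equals 1 when $s=s'$.

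Let $\xi=\sum_sp_s\xi_s$ be the convex combination of least $L^2$ norm, and put $\nu=\mathbb E\|\xi\|^2$. Then
$$\nu\ge\sum_sp_s^2\ge\frac1r,\qquad\mathbb E\langle\xi_s,\xi\rangle\ge\nu\ \text{ for all }s,\qquad\mathbb E\langle X,\xi\rangle=0.$$

Fix $s$ and $j$, and write $Z=(T_sX)[j]$ and $\zeta=(T_s\xi)[j]$. Each $\xi_{s'}$ has identity covariance, so $\mathbb E\zeta^2\le1$. For a standard normal $Z'$ that is jointly Gaussian with $Z$ and has correlation $\rho$, we have $\mathbb E[h(Z')\mid Z]=\rho^qh(Z)$. Therefore $\mathbb E[\zeta\mid Z]=\mu_jh(Z)$, where $\mu_j$ is a nonnegative combination of terms $\rho^{q+1}$. Moreover, $\operatorname{avg}_j\mu_j=\mathbb E\langle\xi_s,\xi\rangle\ge\nu$.

**Its effect on the distortion.** We claim that, for all $\epsilon>0$ below a threshold depending only on $k$,
$$D(Z+\epsilon\zeta)\ge D_0+\epsilon a\mu_j-K\epsilon^2\mathbb E\zeta^2. \tag{13}$$

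It suffices to consider codebooks $R$ that are at least as good as $R^*$ for $Z+\epsilon\zeta$. Their distortion on $Z$ is at most $(\sqrt{D_0}+2\epsilon)^2$. Such codebooks converge to $R^*$ as $\epsilon\to0$, since by Fatou's lemma the finite points of any subsequential limit in $[-\infty,\infty]^k$ form an optimal codebook. So, for small $\epsilon$, the points of $R$ are bounded by $K$, and $\mathbb E[(Z-Q_R(Z))h(Z)]\ge a/2$.

The function $z^2-\operatorname{dist}(z,R)^2$ is convex and piecewise linear, with slope $2Q_R(z)$. Its slope has bounded jumps at the thresholds $t_1,\dots,t_{k-1}$. Thus
$$\operatorname{dist}(Z+\epsilon\zeta,R)^2\ge\operatorname{dist}(Z,R)^2+2\epsilon(Z-Q_R(Z))\zeta-K\sum_i(\epsilon|\zeta|-|Z-t_i|)_+.$$
The first two terms have total expectation at least $D_0+\epsilon a\mu_j$.

On $|Z-t_i|>1$, the $i$th summand is at most $\epsilon^2\zeta^2/4$. For the remaining event, condition on the component of $X$ that is independent of $Z$. Then $\zeta$ is a polynomial in $Z$ of degree at most $q$. By equivalence of norms on such polynomials, its maximum modulus $\zeta_*$ on $[t_i-1,t_i+1]$ satisfies $\mathbb E\zeta_*^2\le K\mathbb E\zeta^2$. Since $\int(\epsilon\zeta_*-|z-t_i|)_+\,dz=\epsilon^2\zeta_*^2$, we obtain (13).

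**The certificate.** Take $\lambda=(X+\epsilon\xi)/(1-D_0)$. Then $\mathbb E\|\lambda-X\|^2=(D_0^2+\epsilon^2\nu)/(1-D_0)^2$. Averaging (13) over $j$ gives
$$\operatorname{val}(\lambda)\ge V_\infty+\frac{\epsilon a-(K+1)\epsilon^2}{(1-D_0)^2}\,\nu.$$
For a small $\epsilon$ depending only on $k$, this is at least $V_\infty+3c_k/r$ for some $c_k>0$.

To make $\lambda$ Lipschitz, clip $h$ at a large level and keep the weights $p_s$. The resulting $L^2$ change in $\lambda$ tends to zero as the level grows, uniformly in $d$ and the pool. A level depending only on $k$ and $r$ therefore lowers the value by at most $c_k/r$. ∎

## F The One-Bit Solution

We prove Theorem 4.1. Let $g=(2\Phi-1)/(2I)$, the witness used in [11]. Differentiation gives $I'=-g\phi$ and $g'=\phi/(4I^3)$. In particular, $\mathbb E[g(Z);\,Z>z]=I(z)$.

The function $g$ is convex on $[0,\infty)$. Indeed, $(\ln g')'=-z+\tfrac32(2\Phi-1)\phi/I^2$, and concavity gives $2\Phi-1\ge\tfrac23\min\{z,1\}$. Mills' inequality gives $\phi/I^2\ge z$. On $[0,1]$ we have $\phi/I^2\ge1$, because both functions decrease, $\phi(\tfrac12)>I(0)^2$ and $\phi(1)>I(\tfrac12)^2$. Hence $(\ln g')'\ge0$.

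**A modified witness.** Let $\tilde g$ be the continuous odd function that equals $g$ on $[0,z_0]$ and has slope $a$ beyond $z_0$. The definition of $a$ gives
$$\mathbb E[\tilde g(Z);\,Z>z_0]=g(z_0)p+a(\phi(z_0)-z_0p)=I(z_0).$$
So on $[z_0,\infty)$, the convex function $g-\tilde g$ starts at zero and has zero Gaussian integral. It is therefore first nonpositive and then nonnegative. It follows that $g'(z_0)\le a$ and that
$$0\le\mathbb E[\tilde g(Z);\,Z>z]\le I(z),\quad\text{with equality on the right for }|z|\le z_0. \tag{14}$$

Since $\tilde g$ is increasing and odd, (14) implies $|\mathbb E[\tilde g(Z);\,\mathcal E]|\le\sqrt{u(1-u)}$ for every event $\mathcal E$ of probability $u$. Given its codebook, the output of a one-bit quantizer is a constant plus a multiple of an indicator. Consequently, every one-bit quantizer satisfies
$$\mathbb E[\tilde g(Z)\widehat Z]\le(\mathbb E\widehat Z^2)^{1/2}. \tag{15}$$

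**Choosing $z_0$.** The right side of (5) is continuous and tends to 0 as $z_0\to0$. It tends to 1 as $z_0\to\infty$, because $a\ge g'(z_0)\to\infty$ and $\phi^2/I^3$ is integrable. So (5) has a solution.

**Achievability.** Let $y(z)=az-\tilde g(z)$. This function is odd, nondecreasing, and constant on each side of $[-z_0,z_0]$. Put
$$\beta=\int Iy'=a\int_{-z_0}^{z_0}I-\frac12\ln\frac{1-p}p.$$
Draw a threshold $\Theta$ with density $Iy'/\beta$, and output
$$\widehat Z=\beta\,\frac{\mathbf 1\{Z>\Theta\}-(1-\Phi(\Theta))}{I(\Theta)}.$$
This quantizer has mean map $y$ and $A=\beta^2$. By (5), $m=\mathbb Ey'(Z)=a/r$. By (14), $\mathbb E[\tilde g(Z)y(Z)]=\beta$, so $B=am-\beta=rm^2-\beta$. Its objective in (2) is therefore $(r-1)\beta-1$.

**Optimality.** Let another quantizer have moments $A',B',m'$. We may assume that $m'\ge0$. Using $az=\tilde g(z)+y(z)$, then (15), and then Cauchy–Schwarz,
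$$a^2m'^2\le\big(\sqrt{A'}+\sqrt{BB'}\big)^2\le(\beta+B)\Big(\frac{A'}\beta+B'\Big)=\frac{a^2}r\Big(\frac{A'}\beta+B'\Big).$$
Hence $A'\ge\beta(rm'^2-B')$, and $V_r=(r-1)\beta-1$.

**The case $r=1$.** The threshold construction with $y(z)=z$ is unbiased and has $A=(\int I)^2$, so $1+V_1\le(\int I)^2$. Conversely, apply (15) to quantizers with $\mathrm{bias}\to0$ and $\limsup\mathrm{err}\le V_1$. By (14),
$$\sqrt{1+V_1}\ge\mathbb E[Z\tilde g(Z)]=\int_{\mathbb R}\mathbb E[\tilde g(Z);\,Z>z]\,dz\ge\int_{-z_0}^{z_0}I.$$
This holds for every $z_0$, and letting $z_0\to\infty$ completes the proof. ∎
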